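# COBALT: The optimal cost of escaping saddle points in federated and finite-sum optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much communication do $n$ clients with similar Hessians need to find a second-order stationary point of their average loss? We determine the optimal numbers of rounds and of client contacts, up to logarithmic factors, for independent gradient and curvature tolerances. The answer has three regimes. The only range left open is a constant-factor window in which the cost of curvature switches on. One algorithm, COBALT, attains both optima simultaneously, and is therefore optimal for every cohort size. The lower bounds lose no logarithm and apply to all randomized algorithms with any finite local budget. They hold even when the clients differ only by quadratic functions. As a special case, we obtain the oracle complexity of second-order stationarity for finite sums with individually Lipschitz gradients and Hessians.

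## 1. INTRODUCTION

### 1.1. Second-order Stationary Points of Finite Sums

Consider the nonconvex problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}.\tag{1}$$

A point is an $(\varepsilon,\delta)$-second-order stationary point (SOSP) if $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\delta I$.

Several incomparable rates are known for finding one. Omitting logarithms, smoothness constants and an additive $n$, they include:

- $\sqrt n\,\varepsilon^{-2}+\sqrt n\,\varepsilon^{-1}\delta^{-2}+\varepsilon^{-1}\delta^{-3}+\delta^{-5}$, for SPIDER-SFO$^+$ (Fang et al., 2018);
- $\sqrt n\,(\varepsilon^{-2}+\delta^{-4})+n\delta^{-3}$, for SSRGD (Li, 2019);
- $n(\varepsilon^{-3/2}+\delta^{-3})+n^{3/4}(\varepsilon^{-7/4}+\delta^{-7/2})$, for accelerated methods (Agarwal et al., 2017; Carmon et al., 2018; Allen-Zhu and Li, 2018).

Lower bounds cover only parts of this picture. Peng et al. (2026) settled the first-order problem without a Lipschitz Hessian. Q. Zhou (2026) proved that $n^{3/4}\varepsilon^{-7/4}$ is optimal at high accuracy, with the curvature tolerance tied to $\varepsilon$. That bound is for mean-squared smoothness, which allows a larger class of instances than individual smoothness.

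### 1.2. Federated Learning under Hessian Heterogeneity

In federated learning, client $i$ holds $f_i$, and local computation is cheap. Communication then depends on the heterogeneity $\zeta\ge\|\nabla^2f_i-\nabla^2f\|$.

Murata and Suzuki (2022) found SOSPs in $\tilde O(\zeta(\varepsilon^{-2}+\delta^{-4}))$ rounds with full participation. FL-SILVER (Oko et al., 2024) keeps this rate while sampling about $\sqrt n+\zeta^2/\delta^2$ clients per round. Oko et al. attribute the second term to sampling noise that conceals negative curvature. Their lower bound concerns first-order points and linear-span methods. This leaves the following question:

*What does second-order optimality really cost when clients are sampled, and can rounds and total communication be minimized together?*

### 1.3. Our Contributions

Let $\rho$ be the Hessian Lipschitz constant and $\Delta$ the initial gap. Define

$$\delta_*=\min\{\delta,\sqrt{\rho\varepsilon}\},\qquad \kappa=\zeta/\delta_*,\qquad N=\rho^2\Delta/\delta_*^3 .$$

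We show that the optimal numbers of rounds and contacts are

$$(\mathcal R,\mathcal C)=\begin{cases}\big(1+\zeta\Delta/\varepsilon^2,\ \ n+\sqrt n\,\zeta\Delta/\varepsilon^2\big),&\kappa\le 1/100,\\[2pt] \big(\sqrt\kappa N,\ \ n+\sqrt n\,\zeta\Delta/\varepsilon^2+\kappa^2N\big),&1/100<\kappa\le\sqrt n,\\[2pt] \big(\sqrt\kappa N,\ \ n^{3/4}\sqrt\kappa N\big),&\kappa>\sqrt n.\end{cases}\tag{2}$$

(i) COBALT (Curvature Oracle with Binary-tree Adaptive Lazy Tracking) uses $\tilde O(\mathcal R)$ rounds and $\tilde O(\mathcal C)$ contacts in the same run (Theorem 1).

(ii) Every randomized algorithm needs $\Omega(\mathcal R)$ rounds and $\Omega(\mathcal C)$ contacts, for all $\kappa$ outside a fixed interval $(1/100,C_0)$ (Theorem 2).

(iii) With at most $p$ clients per round, the optimal number of rounds is $\tilde\Theta(\mathcal R+\mathcal C/p)$ (Corollary 1).

(iv) For ordinary finite sums, the terms $\delta^{-5}$ and $n^{3/4}\delta^{-7/2}$ are each necessary in their own regime, and the terms that mix $\varepsilon$ with $\delta$ can be removed (Corollary 2).

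**Table 1.** Cost of finding an SOSP for $\rho=\Delta=1$, $\delta\le\sqrt\varepsilon$ and a large local budget. Logarithms and initialization are omitted.

| Algorithm | Rounds | Contacts |
|---|---|---|
| Murata and Suzuki (2022) | $\zeta(\varepsilon^{-2}+\delta^{-4})$ | $n\zeta(\varepsilon^{-2}+\delta^{-4})$ |
| Oko et al. (2024) | $\zeta(\varepsilon^{-2}+\delta^{-4})$ | $(\sqrt n+\zeta^2\delta^{-2})\,\zeta(\varepsilon^{-2}+\delta^{-4})$ |
| COBALT, $\delta\gg\zeta$ (optimal) | $\zeta\varepsilon^{-2}$ | $\sqrt n\,\zeta\varepsilon^{-2}$ |
| COBALT, $\zeta/\sqrt n\le\delta\ll\zeta$ (optimal) | $\sqrt\zeta\,\delta^{-7/2}$ | $\sqrt n\,\zeta\varepsilon^{-2}+\zeta^2\delta^{-5}$ |
| COBALT, $\delta\ll\zeta/\sqrt n$ (optimal) | $\sqrt\zeta\,\delta^{-7/2}$ | $n^{3/4}\sqrt\zeta\,\delta^{-7/2}$ |

Appendix A reviews further work and credits the techniques we use.

## 2. PRELIMINARIES

Throughout, $n\ge2$, the $f_i$ are twice differentiable, and the initial point is $0$. We use the following assumptions from the second-order analysis of Oko et al. (2024).

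**Assumption 1.** $\|\nabla^2f_i(x)\|\le L$ for all $i$ and $x$.

**Assumption 2.** $f(0)-\inf f\le\Delta$.

**Assumption 3.** Each $\nabla^2f_i$ is $\rho$-Lipschitz.

**Assumption 4.** $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\zeta$ for all $i$ and $x$, where $0<\zeta\le2L$.

An *oracle call* by client $i$ at $(x,v)$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)v$. In a *round*, the server chooses a set of clients and sends each a message. Each chosen client makes at most $K$ adaptive calls and replies. A *contact* is one client taking part in one round.

The lower bound allows arbitrary messages, memory and randomness. The messages of COBALT contain $O(1)$ vectors.

The letters $c,C$ denote positive universal constants that may change between occurrences. The notation $\tilde O$ hides powers of $\log(ndN(2+L/\delta_*))$.

## 3. FINDING SECOND-ORDER STATIONARY POINTS WITH COBALT

In this section and Appendix C we replace $\delta$ by $\delta_*$, which only strengthens the goal. Thus $\delta\le\lambda:=\sqrt{\rho\varepsilon}$. Let $\Lambda$ be a sufficiently large polylogarithmic factor.

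**Algorithm 1** COBALT

1. Set $x\leftarrow0$. Repeat steps 2–5 at most $T=\lceil CN\rceil$ times.
2. Form a gradient estimate $g$ at $x$, and run the curvature search at $x$.
3. If the search returns $v$, set $x\leftarrow x\pm\frac{\delta}{5\rho}v$ with a fresh fair sign.
4. Otherwise, if $\|g\|\le\varepsilon/2$, return $x$.
5. Otherwise, compute $s\approx-(H_\lambda+\mu I)^{-1}g$ for $\mu=\lambda,2\lambda,4\lambda,\dots$, stopping once $\mu\|s\|\ge\varepsilon/10$ or $\mu\ge L$. Set $x\leftarrow x+\min\{1,\frac{\varepsilon}{10\lambda\|s\|}\}\,s$.

### 3.1. Algorithm Description

Client 1, the *leader*, runs the algorithm. When it needs an average over other clients, it asks the server. This takes two rounds and one extra contact.

**Sampled Hessians** Write $H=\nabla^2f(x)$. For $\mu\ge\delta$, the matrix $H_\mu$ is the leader's own Hessian if $\zeta\le\mu/100$. Otherwise it is the average Hessian of $\lceil\Lambda\zeta^2/\mu^2\rceil$ independent uniform clients, or of all clients if that number exceeds $n$. It is accessed only through products with vectors.

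**Curvature Search** Let $\mu$ run through $2^J\delta,\dots,2\delta,\delta$, where $J\ge0$ is the least integer with $2^J\delta\ge2L$. For each $\mu$, apply $(H_\mu+\mu I)^{-1}$ logarithmically many times to a random unit vector, and normalize the result to $v$. Return $v$ if $v^\top H_\mu v\le-\mu/4$.

**Gradient Estimate** The algorithm keeps checkpoints $y_0=0,y_1,\dots$ with estimates $G_0=\nabla f(0),G_1,\dots$. The current point becomes a new checkpoint when it is farther than $\varepsilon/(200\zeta)$ from the latest one.

For $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit set to zero. Put

$$G_j=G_{j^-}+\frac1{|I_j|}\sum_{i\in I_j}\big(\nabla f_i(y_j)-\nabla f_i(y_{j^-})\big).$$

Here $I_j$ consists of $1+\lfloor\Lambda\zeta^2\|y_j-y_{j^-}\|^2/\varepsilon^2\rfloor$ fresh uniform clients, or of all clients if that number exceeds $n$. If $y_j$ is the latest checkpoint, the leader uses $g=G_j+\nabla f_1(x)-\nabla f_1(y_j)$.

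### 3.2. Convergence Guarantees

**Theorem 1.** *Suppose Assumptions 1–4 hold and $N\ge1$. With probability at least $2/3$, COBALT returns an $(\varepsilon,\delta)$-SOSP within $\tilde O(\mathcal R)$ rounds and $\tilde O(\mathcal C)$ contacts. A local budget $K=\tilde O(\mathrm{poly}(N,1+L/\delta_*))$ suffices.*

A recursive gradient estimator pays for the length of the path. Curvature steps make the path long while decreasing $f$ very little, and this produces the mixed terms in earlier rates. With random signs, these steps form a martingale. The binary tree charges them only for their *squared* lengths.

**Lemma 1.** *Consider a run of at most $T$ steps. Let $q$ be the sum of squared lengths of its random-sign steps, and $\ell$ the total length of its other steps. With high probability, every estimate satisfies $\|g-\nabla f(x)\|\le\varepsilon/100$. The expected numbers of new checkpoints and of contacts spent on the estimates are, respectively,*

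$$O\Big(\frac{\zeta\,\mathbb E\ell}{\varepsilon}+\frac{\zeta^2\,\mathbb Eq}{\varepsilon^2}\Big)\qquad\text{and}\qquad\tilde O\Big(n+\frac{\sqrt n\,\zeta\,\mathbb E\ell}{\varepsilon}+\frac{\zeta^2\,\mathbb Eq}{\varepsilon^2}\Big).$$

The proofs are in Appendix C.

## 4. LOWER BOUND AND APPLICATIONS

### 4.1. Lower Bound for All Randomized Algorithms

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Let $N\ge C_0$, $L\Delta\ge C_0\varepsilon^2$, $\kappa\notin(1/100,C_0)$ and $K<\infty$. Suppose an algorithm finds an $(\varepsilon,\delta)$-SOSP with probability at least $2/3$ on every instance satisfying Assumptions 1–4. Then, in the worst case, it uses $\Omega(\mathcal R)$ rounds and $\Omega(\mathcal C)$ contacts.*

*In the hard instances, every $f_i-f$ is a polynomial of degree at most two. The dimension is polynomial in $n$, $K$, $1+\kappa$, $N$ and $\rho\varepsilon/\delta_*^2$.*

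The bound on the dimension matters. Finding negative curvature costs a factor $\log d$, so an instance of exponential dimension could not establish that Theorem 1 is tight.

We outline the proof, which is in Appendix D. Groups of clients hold independent Gaussian matrices, and the objective is a chain of stages. Leaving a stage requires a vector deep in a Krylov space of the *average* matrix. We show that with $\nu$ groups, reaching depth $k$ takes $\Omega(\nu k)$ contacts, however many products each contact computes. Leaving one stage creates negative curvature in the next, so these costs add up.

### 4.2. Client Sampling and Finite Sums

**Corollary 1.** *Under the conditions of Theorem 2, with the local budget of Theorem 1 and at most $p$ clients per round, the optimal number of rounds is $\tilde\Theta(\mathcal R+\mathcal C/p)$.*

*Proof.* Split each round of COBALT that has $b$ contacts into $\lceil b/p\rceil$ rounds. Conversely, $R$ rounds contain at most $pR$ contacts, so Theorem 2 gives both terms. □

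For example, when $\kappa>\sqrt n$, about $n^{3/4}$ clients per round are necessary and sufficient to match full participation.

**Corollary 2.** *Suppose Assumptions 1–3 hold, $\delta_*\le L/C_0$, $N\ge C_0$ and $L\Delta\ge C_0\varepsilon^2$. The optimal number of oracle calls for finding an SOSP of (1) is*

$$\tilde\Theta\Big(n+\frac{\sqrt n\,L\Delta}{\varepsilon^2}+\frac{L^2\rho^2\Delta}{\delta_*^5}\Big)\ \text{ if }\delta_*\ge\frac{2L}{\sqrt n},\qquad\tilde\Theta\Big(\frac{n^{3/4}\sqrt L\,\rho^2\Delta}{\delta_*^{7/2}}\Big)\ \text{ otherwise.}$$

*Proof.* Take $\zeta=2L$. For the lower bound, regard each call as a contact. For the upper bound, the polynomial in the proof of Lemma 2 then has bounded degree, so COBALT makes $\tilde O(\mathcal C)$ calls. □

One round with $n=2$ simulates an oracle call to $f$ itself. Hence the rate $\sqrt L\rho^2\Delta/\delta_*^{7/2}$ is also necessary for a single function, no matter how loose the gradient tolerance is.

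## 5. CONCLUSION

Equation (2) gives the price of second-order optimality under Hessian heterogeneity. When $\delta_*\gg\zeta$, curvature needs no communication. When $\delta_*\ll\zeta$, each of $N$ steps costs $\sqrt\kappa$ rounds and $\min\{\kappa^2,n^{3/4}\sqrt\kappa\}$ contacts.

We have not located the constant at which the transition occurs, and we have not optimized logarithms. COBALT also lets the server choose its clients. Whether a single-loop method with uniformly random cohorts attains (2) remains open.

# Appendix

Appendix A discusses related work, and Appendix B states the probabilistic facts we use. Appendices C and D prove Theorems 1 and 2.

## A. ADDITIONAL LITERATURE REVIEW

**Lower Bounds** Our gated chains follow Carmon et al. (2020). Arjevani et al. (2020) introduced a chain for negative curvature and proved an $\Omega(\delta^{-5})$ bound for zero-respecting methods with a stochastic oracle. Chen et al. (2026) study independent tolerances with reusable stochastic samples, and they also reduce the mixed term in that model.

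For a single function, the $\varepsilon^{-7/4}$ lower bound is due to D. Zhou (2026) for deterministic methods and to H. Zhang et al. (2026) for randomized ones. The idea of replacing each link of a chain by a long block appears in these works. The closest finite-sum results are those of Peng et al. (2026) and Q. Zhou (2026), described in Section 1.1. Wang (2026) studies capped participation under similarity for strongly convex problems.

Lemma 5 uses Gaussian conditioning as in Simchowitz et al. (2018). Its operator $Z$ is a finite, adaptive analogue of the creation operator of free probability (Voiculescu, 1991).

**Algorithms** COBALT combines several known devices:

- nested and tree-based estimators (D. Zhou et al., 2020; Arora et al., 2023);
- random-sign curvature steps (Allen-Zhu and Li, 2018; Fang et al., 2018);
- shift-and-invert iteration (Garber et al., 2016; Agarwal et al., 2017);
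- preconditioning by one client's Hessian (Zhang and Xiao, 2015);
- outer acceleration (Frostig et al., 2015) and minibatch momentum (Xu et al., 2018).

## B. TOOLS

**Proposition 1** (Pinelis, 1994; Tropp, 2012)**.** *Let $X_1,\dots,X_b$ be independent and centered, with $\|X_j\|\le a$. Their average has norm larger than $t$ with probability at most $2e^{-bt^2/(2a^2)}$ if they are vectors. The bound is $2d\,e^{-bt^2/(8a^2)}$ if they are symmetric $d\times d$ matrices.*

An $m\times m$ *GOE matrix* is symmetric with independent centered Gaussian entries on and above the diagonal. The variances are $1/m$ off the diagonal and $2/m$ on it.

**Proposition 2.** *Let $W$ be an $m\times m$ GOE matrix.*

*(a) (Davidson and Szarek, 2001) $\mathbb P(\|W\|>2+t)\le2e^{-mt^2/4}$.*

*(b) (Simchowitz et al., 2018) Suppose orthonormal vectors $v_1,v_2,\dots$ are chosen adaptively and each $Wv_s$ is observed. Let $\Pi_s$ project onto the orthogonal complement of $v_1,\dots,v_{s-1}$. Given the past and $v_s$, the vector $\Pi_sWv_s$ is $\mathcal N(0,(\Pi_s+v_sv_s^\top)/m)$.*

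## C. MISSING PROOFS FOR COBALT

The algorithm invokes $\tilde O(T)$ randomized subroutines. "With high probability" means that each fails with conditional probability at most $\beta$, where $\beta$ is so small that the total failure probability is at most $1/20$. All costs are polylogarithmic in $1/\beta$. In particular, Proposition 1 gives $\|H_\mu-H\|\le\mu/100$ with high probability.

### C.1. Gradient Estimates (Proof of Lemma 1)

Each summand in $G_j-G_{j^-}$ differs from its mean by at most $\zeta\|y_j-y_{j^-}\|$. By Proposition 1, every such increment has error at most $\varepsilon/(200\log_2(2T))$ with high probability. Each $G_j$ is $G_0$ plus at most $\log_2(2T)$ increments. The leader's correction adds an error of at most $\zeta\|x-y_j\|\le\varepsilon/200$. This proves the accuracy claim.

Now consider a fixed family of disjoint intervals of checkpoint indices. Over one interval, let $M$ be the sum of the random-sign steps and $a$ the total length of the other steps. The displacement is at most $a+\|M\|$.

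Checkpoint times, truncated at the end of the run, are bounded stopping times. Summing over the family therefore gives

$$\sum a\le\ell,\qquad\sum\mathbb E\|M\|^2\le\mathbb Eq.\tag{3}$$

Consecutive checkpoints are more than $r_0=\varepsilon/(200\zeta)$ apart. Each such interval thus satisfies $1\le2a/r_0+4\|M\|^2/r_0^2$, and (3) bounds the number of checkpoints.

For the interval $(j^-,j]$, the inequality $\min\{n,z^2\}\le\sqrt n\,z$ gives

$$|I_j|\le1+\sqrt{2\Lambda n}\,\zeta a/\varepsilon+2\Lambda\zeta^2\|M\|^2/\varepsilon^2 .$$

These intervals form at most $\log_2(2T)$ disjoint families, one for each length. Apply (3) to each family and add the $n$ contacts used for $G_0$. □

### C.2. Linear Systems

**Lemma 2.** *Let $\hat H$ be the average Hessian at $x$ of a multiset of $\nu$ clients. Suppose $\mu\ge\delta$ and $\hat H+\mu I\succeq(\mu/8)I$, and put $z_*=(\hat H+\mu I)^{-1}r$. For $\eta\in(0,1/2)$, the leader can compute $z$ with $\mathbb E\|z-z_*\|^2\le\eta^2\|z_*\|^2$ using*

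$$\tilde O\big(\sqrt{1+\kappa}\,\log\tfrac1\eta\big)\text{ rounds}\quad\text{and}\quad\tilde O\big((\nu+\nu^{3/4}\sqrt{1+\kappa})\log\tfrac1\eta\big)\text{ contacts.}$$

*If the multiset is $\{1\}$, no communication is needed.*

*Proof.* **Preconditioning.** Let $P=\nabla^2f_1(x)+(\mu+4\zeta)I$. Any two client Hessians differ by at most $2\zeta$, so

$$\hat H+(\mu+2\zeta)I\preceq P\preceq\hat H+(\mu+6\zeta)I.$$

Truncating the binomial series for $P^{-1/2}$ gives a polynomial $E$ in $P$, of degree $O(1+L/(\mu+\zeta))$, with $\frac12I\preceq EPE\preceq I$. The leader applies $E$ locally.

The matrices $A_i=E(\nabla^2f_i(x)+\mu I)E$ have norm at most $2$. Their average $A$ has spectrum in $[1/k,1]$, where $k=96(1+\kappa)$. It suffices to solve systems in $A$, because undoing the change of variables multiplies relative errors by $O(\sqrt{1+L/\mu})$.

**A perturbed momentum iteration.** Let $X$ be symmetric with spectrum in $[1/h,1]$, where $h\ge2$, and put $\theta=1-h^{-1/2}$. Starting from $z_{-1}=z_0=0$, consider

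$$z_{t+1}=z_t+\theta^2(z_t-z_{t-1})-(Xz_t-r)+\xi_t .$$

For an eigenvalue $a$ of $X$, write $1+\theta^2-a=2\theta\cos\phi$ with $\phi\in[0,\pi/2]$. Put $Q_j(a)=\theta^j\sin((j+1)\phi)/\sin\phi$. Solving the recurrence for $e_t=z_t-X^{-1}r$ gives

$$e_t=(Q_t-\theta^2Q_{t-1})(X)\,e_0+\sum_{s<t}Q_{t-1-s}(X)\,\xi_s.\tag{4}$$

Since $\|Q_j(X)\|\le(j+1)\theta^j$, we have $\sum_j\|Q_j(X)\|\le h$ and $\sum_j\|Q_j(X)\|^2\le2h^{3/2}$. Also,

$$|Q_t-\theta^2Q_{t-1}|=\theta^t\left|\frac{\cos((t+\frac12)\phi)}{\cos(\phi/2)}+(1-\theta)\frac{\sin t\phi}{\sin\phi}\right|\le\theta^t\Big(\sqrt2+\frac t{\sqrt h}\Big).$$

This is always at most $2$, and it is at most $1/8$ at $t_0=\lceil5\sqrt h\rceil$.

Let $\bar e=\max_{t\le t_0}(\mathbb E\|e_t\|^2)^{1/2}$. Suppose that for $t\le t_0$,

$$\text{the sum in (4) has root mean square at most }(\bar e+\|e_0\|)/32.\tag{5}$$

Then $\bar e\le3\|e_0\|$, and hence $\mathbb E\|e_{t_0}\|^2\le\|e_0\|^2/16$. Restarting on the residual $O(\log(1/\eta))$ times gives relative error $\eta$.

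**Inner level.** Let $\sigma=\max\{1/k,\nu^{-1/2}\}$, $X=(A+\sigma I)/2$ and $h=2/\sigma$. At each step, replace $A$ by the average of $b=\lceil C\sigma^{-3/2}\rceil$ freshly sampled $A_i$.

The $\xi_t$ are then martingale differences with $\mathbb E\|\xi_t\|^2\le\mathbb E\|z_t\|^2/b$. Since $\|z_t\|\le\|e_t\|+\|e_0\|$, condition (5) holds. One run, together with an exact residual, takes $O(\sigma^{-1/2})$ rounds and $O(\sigma^{-2}+\nu)=O(\nu)$ contacts.

**Outer level.** To solve $Az=r$, use $X=(A+\sigma I)^{-1}A$ and $h=2\sigma k$. Each step needs $(A+\sigma I)^{-1}(Az_t-r)=Xe_t$. We compute $Az_t-r$ exactly and call the inner solver with relative error $1/(32h)$. The triangle inequality gives (5).

One run has $O(\sqrt{\sigma k})$ steps. It therefore uses $\tilde O(\sqrt k)$ rounds and $\tilde O(\nu\sqrt{\sigma k})=\tilde O(\nu+\nu^{3/4}\sqrt k)$ contacts. □

Markov's inequality turns Lemma 2 into a high-probability guarantee at logarithmic cost. Whenever $H_\mu$ requires communication, $\kappa>1/100$ and $\nu=\tilde O(\min\{n,\kappa^2\})$. Each solve therefore costs

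$$\tilde O(\sqrt\kappa)\text{ rounds}\quad\text{and}\quad\tilde O(\min\{\kappa^2,n^{3/4}\sqrt\kappa\})\text{ contacts.}\tag{6}$$

### C.3. Curvature Search and Descent

**Lemma 3.** *With high probability, the curvature search either returns a unit vector $v$ with $v^\top Hv\le-\delta/5$, or returns nothing and $H\succeq-\frac38\delta I$. It uses $\tilde O(1)$ solves.*

*Proof.* We maintain $H\succeq-\frac34\mu I$ on entering level $\mu$, which holds initially. Then $H_\mu+\mu I\succeq0.24\mu I$, so Lemma 2 applies. A returned vector satisfies $v^\top Hv\le-0.24\mu$.

Suppose $\lambda_{\min}(H)<-\frac38\mu$, and let $Y=\mu(H_\mu+\mu I)^{-1}$. The top eigenvalue of $Y$ lies in $[1.57,5]$. Eigenvalues of $H_\mu$ above $-0.3\mu$ correspond to eigenvalues of $Y$ below $1.43$.

With probability at least $1-\beta$, the starting vector has a component of size at least $c\beta/\sqrt d$ along a top eigenvector. After $t=O(\log(d(2+L/\delta)/\beta))$ exact iterations, the normalized iterate has squared mass at most $\mu/(100(L+\mu))$ on eigenvalues of $H_\mu$ above $-0.3\mu$. Its Rayleigh quotient is then at most $-0.29\mu$.

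Relative solver errors $\eta$ change the unnormalized iterate by at most $5^t((1+\eta)^t-1)$. Taking $\log(1/\eta)=Ct$ keeps the quotient below $-\mu/4$, so a vector is returned.

Thus, if nothing is returned at level $\mu$, then $H\succeq-\frac38\mu I$. This is the invariant for level $\mu/2$, and at $\mu=\delta$ it is the claim. □

In step 5, let $s_\mu^*=-(H_\lambda+\mu I)^{-1}g$. We solve to accuracy $\|s-s_\mu^*\|\le\frac{\mu}{100(L+\mu)}\|s_\mu^*\|$. Call the step *long* if its length is $\varepsilon/(10\lambda)$, and *short* otherwise.

**Lemma 4.** *Suppose no subroutine has failed.*

*(a) A random-sign step of length $r=\delta/(5\rho)$ decreases $f$ by at least $\delta r^2/15$ in expectation.*

*(b) A displacement $z$ made in step 5 decreases $f$ by at least $\varepsilon\|z\|/25$.*

*(c) After a short step, the gradient norm is at most $\varepsilon/4$.*

*Proof.* (a) The linear term has mean zero. The expected change is at most $-\delta r^2/10+\rho r^3/6=-\delta r^2/15$.

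(b) By Lemma 3, $H_\lambda\succeq-0.4\lambda I$. If $\mu\ge L$, then $\mu\|s_\mu^*\|\ge\|g\|/2>\varepsilon/4$. So the loop always ends with $\mu\|s\|\ge\varepsilon/10$. Hence

$$\nabla f(x)=-(H_\lambda+\mu I)s+e,\qquad\|e\|\le\mu\|s\|/99+\varepsilon/100\le0.12\,\mu\|s\|.$$

Write $z=\alpha s$ with $\alpha\le1$, and note that $\rho\|z\|\le\lambda/10$. Taylor's theorem gives

$$\begin{aligned}f(x+z)-f(x)&\le-0.88\,\mu\|s\|\|z\|-\big(\alpha-\tfrac{\alpha^2}2\big)s^\top H_\lambda s+\big(\tfrac1{200}+\tfrac1{60}\big)\lambda\|z\|^2\\&\le-0.4\,\mu\|s\|\|z\|\ \le\ -\varepsilon\|z\|/25.\end{aligned}$$

(c) If the loop stops at $\mu=\lambda$, the step is long. So in a short step $z=s$, and the test failed at $\mu/2\ge\lambda$. Since $\|s^*_\mu\|\le\|s^*_{\mu/2}\|$, we get $\mu\|s\|\le0.21\varepsilon$. Therefore

$$\|\nabla f(x+s)\|\le\mu\|s\|+\|e\|+\|(H-H_\lambda)s\|+\tfrac\rho2\|s\|^2\le1.18\,\mu\|s\|\le\varepsilon/4.\qquad\square$$

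### C.4. Proof of Theorem 1

For the analysis, stop the run at the first failure of a subroutine. Lemma 4 and Assumption 2 give

$$\frac{\varepsilon}{25}\,\mathbb E\ell+\frac{\delta}{15}\,\mathbb Eq\le\Delta.\tag{7}$$

So the expected number of random-sign steps is $O(N)$. The expected number of long steps is $O(\lambda\Delta/\varepsilon^2)=O(\rho^2\Delta/\lambda^3)=O(N)$.

By Lemma 4(c), a short step is followed by a random-sign step or by the end of the run. The expected number of iterations is therefore $O(N)$. For a large constant in $T$, the iteration limit is reached with probability at most $1/20$. By Lemmas 1 and 3, a returned point is an SOSP.

Lemma 1 and (7) bound the expected number of new checkpoints by $O((1+\kappa)\zeta\Delta/\varepsilon^2)$. They bound the expected contacts for gradient estimates by $\tilde O(n+(\sqrt n+\kappa)\zeta\Delta/\varepsilon^2)$. There are also never more than $T$ new checkpoints.

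- If $\kappa\le1/100$, only the checkpoints need communication. This gives the first line of (2).
- If $1/100<\kappa\le\sqrt n$, add $\tilde O(N)$ solves at the cost (6). The checkpoints take $O(N)$ rounds. This gives the second line.
- If $\kappa>\sqrt n$, bound the contacts for checkpoints by $O(nN)$ instead. Since $n\le n^{3/4}\sqrt\kappa$, this gives the third line.

Finally, abort if either cost exceeds twenty times its expected bound. The total failure probability is at most $1/5$. □

**Remark 1.** Gradients alone suffice. By Assumption 3, gradient differences approximate Hessian–vector products to arbitrary precision. The products enter only the finite linear recurrences of Lemma 2 and the Rayleigh quotient test, and both tolerate small errors.

## D. LOWER BOUND

### D.1. Products with Independent Gaussian Matrices

Let $\nu\ge2$, and let $W_1,\dots,W_\nu$ be independent $m\times m$ GOE matrices. Then $\bar W=\nu^{-1/2}\sum_iW_i$ is also GOE. For an independent uniform unit vector $b$, define

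$$t_{-1}=0,\qquad t_0=b,\qquad t_{j+1}=\bar Wt_j-t_{j-1}.\tag{8}$$

Consider an adaptive procedure that makes a sequence of *visits*. In each visit it picks one index $i$, submits vectors $x$ one after another, and receives $W_ix$. It submits at most $Q$ vectors in total. It is handed $b$ between two visits, and has no information about $b$ before then.

**Lemma 5.** *Let $D\ge1$, $\eta\in(0,1/2)$ and $m\ge(Q\nu D/\eta)^C$. With probability at least $1-\eta$, the following hold for all $0\le j,l\le D$.*

*(a) $|\langle t_j,t_l\rangle-\mathbb 1[j=l]|\le\eta$.*

*(b) Every $x$ submitted before the handover satisfies $\langle x,t_j\rangle^2\le\eta\|x\|^2$.*

*(c) Every $x$ submitted in the $\tau$-th visit after the handover satisfies*

$$\langle x,t_j\rangle^2\le\big(e^{3\tau/\nu}(2/3)^j+\eta\big)\|x\|^2.$$

*Proof.* Extend the procedure so that at the end it submits $t_0,\dots,t_D$ to every matrix. Enlarge $Q$ accordingly.

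**Innovations.** Apply Gram–Schmidt to the submissions of each matrix separately, discarding dependent ones. List all the resulting unit vectors in time order as $v_1,v_2,\dots$, and let $i(s)$ be the index of the matrix that received $v_s$. Let $\xi_s$ be the component of $W_{i(s)}v_s$ orthogonal to the earlier submissions to that matrix. By symmetry of the matrices,

$$W_{i(s)}v_s=\xi_s+\sum_{s'<s,\ i(s')=i(s)}\langle\xi_{s'},v_s\rangle\,v_{s'}.\tag{9}$$

Put $\omega=m^{-1/3}$. By Proposition 2(b) and Gaussian and spherical tail bounds, with probability at least $1-CQ^2e^{-cm^{1/3}}$ all of the following are at most $\omega$ in absolute value:

- $\langle\xi_s,\xi_{s'}\rangle-\mathbb 1[s=s']$ and $\langle\xi_s,b\rangle$, for all $s,s'$;
- $\langle\xi_{s'},v_s\rangle$, for $s'\ge s$;
- $\langle v_s,b\rangle$, for $s$ before the handover.

The rest of the proof is deterministic on this event. Write $\approx$ for equality up to an error $\mathrm{poly}(Q,D)\,\omega$.

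**A shift operator.** Let $Z=\nu^{-1/2}\sum_s\xi_sv_s^\top$. The $v_s$ form $\nu$ orthonormal systems and the $\xi_s$ are nearly orthonormal, so $\|Z\|\le1+Q\omega$. Also $\|Z^\top b\|\le Q\omega$.

Suppose $y$ lies in the span of the submissions to every matrix, as $t_0,\dots,t_D$ do. Expand $y$ in each of the $\nu$ systems and use (9). This gives

$$\|\bar Wy-Zy-Z^\top y\|\le Q^2\omega\|y\|,\qquad\|Z^\top Zy-y\|\le Q^2\omega\|y\|.$$

Put $e_j=Z^\top t_j-t_{j-1}$, so that $e_0=Z^\top b$. If $\|t_j\|\le2$, then (8) and these two bounds yield

$$\|t_{j+1}-Zt_j-e_j\|\le2Q^2\omega,\qquad\|e_{j+1}\|\le(1+Q\omega)\|e_j\|+6Q^2\omega.$$

By induction, for all $j\le D$,

$$\|t_j\|\le2,\qquad Z^\top t_j\approx t_{j-1},\qquad t_{j+1}\approx Zt_j.$$

Hence $\langle t_j,t_l\rangle\approx\langle t_{j-1},t_{l-1}\rangle$ for $j\ge1$ and $l\ge0$. Iterating down to $t_0$ or $t_{-1}$ proves (a).

**Counting visits.** Let $\mathcal S_\tau$ be the set of indices $s$ up to the end of the $\tau$-th visit after the handover. Thus $\mathcal S_0$ contains those before the handover. Define

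$$a_{i,j}(\tau)=\sum_{s\in\mathcal S_\tau,\ i(s)=i}\langle v_s,t_j\rangle^2,\qquad y_{j,\tau}=\nu^{-1/2}\sum_{s\in\mathcal S_\tau}\langle v_s,t_j\rangle\,\xi_s .$$

For $s\in\mathcal S_\tau$, later innovations are nearly orthogonal to $v_s$. So $\langle v_s,t_{j+1}\rangle\approx\langle v_s,Zt_j\rangle\approx\langle v_s,y_{j,\tau}\rangle$. Bessel's inequality bounds $a_{i,j+1}(\tau)$ by $\|y_{j,\tau}\|^2$ up to such an error. Near-orthonormality of the $\xi_s$ then gives

$$a_{i,j+1}(\tau)\le\frac1\nu\sum_{i'=1}^\nu a_{i',j}(\tau)+\eta',\qquad a_{i,0}(0)\le\eta',\tag{10}$$

where $\eta'=\mathrm{poly}(Q,D)\,\omega$.

Set $\alpha=(1-\frac3{2\nu})^{-1}\le e^{3/\nu}$. We claim that

$$a_{i,j}(\tau)\le\mathbb 1[\tau\ge1]\,\alpha^\tau(2/3)^j+(j+1)\eta'.$$

This holds for $j=0$. For the induction step, let $\tau_{i'}\le\tau$ be the last visit to $i'$ after the handover, or $0$ if there is none. Then $a_{i',j}(\tau)=a_{i',j}(\tau_{i'})$, and the positive $\tau_{i'}$ are distinct. Since

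$$\frac1\nu\sum_{l=1}^\tau\alpha^l\le\frac{\alpha^\tau}{\nu(1-1/\alpha)}=\frac23\,\alpha^\tau,$$

inequality (10) proves the claim for $j+1$.

A submitted vector lies in the span of the corresponding $v_s$. So (b) and (c) follow once $(D+1)\eta'\le\eta$. □

### D.2. One Block

Fix an integer $k\ge2$ and put $B=k^2(2\cosh(1/k)I-\bar W)$. Its deterministic model is $B_0=k^2(2\cosh(1/k)I-J)$ on $\ell^2(\{0,1,\dots\})$, where $J$ is the adjacency matrix of the path. We have $B_0\succeq I$, and direct substitution shows that

$$(B_0^{-1})_{jl}=\frac{e^{-|j-l|/k}-e^{-(j+l+2)/k}}{2k^2\sinh(1/k)}.$$

These entries are nonnegative. They are at least $c/k$ when $k/2-1\le j,l\le21k$.

Let $u^0$ and $w^0$ be the positive multiples of the indicators of $[0,k)$ and $[20k,21k)$ that satisfy $\langle u^0,B_0^{-1}u^0\rangle=\langle w^0,B_0^{-1}w^0\rangle=1$. Their nonzero entries are $\Theta(k^{-1/2})$, and

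$$\gamma:=\langle u^0,B_0^{-1}w^0\rangle\in[c,1].$$

Define the *entrance* $u=\sum_ju^0_jt_j$ and the *exit* $w=\sum_jw^0_jt_j$.

Take $D=\lceil Ck^2\rceil$ and $\eta\le c/D$. Call the block *good* if every $\|W_i\|\le3$, $\|\bar W\|\le2+1/(2k^2)$, and Lemma 5(a) holds.

**Lemma 6.** *In a good block, $B\succeq I/2$ and $\|u\|,\|w\|\le C$. The numbers $u^\top B^{-1}u$, $w^\top B^{-1}w$ and $u^\top B^{-1}w$ are within $\gamma^2/100$ of $1$, $1$ and $\gamma$. Moreover, with $a=1+\gamma^2/4$ and a universal $c_0\in(0,1/2]$,*

$$\lambda_{\min}(B-a\,uu^\top)\le-\gamma^2/10,\qquad B-a\,uu^\top+7ww^\top\succeq c_0I.\tag{11}$$

*Proof.* The bound on $B$ follows from $2\cosh(1/k)\ge2+k^{-2}$.

Define $Up=\sum_jp_jt_j$. On sequences supported in $[0,D]$, we have $\|U^\top U-I\|\le(D+1)\eta$, which bounds $\|u\|$ and $\|w\|$. By (8), $BUp=UB_0p$ for every finitely supported $p$.

Let $p$ be $B_0^{-1}u^0$ truncated to $[0,D)$. Then $\|B_0p-u^0\|\le Ck^2e^{-D/k}$, and

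$$B^{-1}u=Up+B^{-1}U(u^0-B_0p).$$

The same holds for $w$. The three estimates follow from the choice of $D$ and $\eta$.

For the first part of (11), put $z=B^{-1}u$ and $\sigma=u^\top B^{-1}u$. Then $\|z\|^2\le2\sigma$ and $z^\top(B-a\,uu^\top)z=-\sigma(a\sigma-1)\le-\sigma\gamma^2/5$.

For the second part, Cauchy–Schwarz gives $\langle u-\gamma w,x\rangle^2\le(1-\frac34\gamma^2)\,x^\top Bx$. Young's inequality then gives

$$a\langle u,x\rangle^2\le a^2\big(1-\tfrac34\gamma^2\big)x^\top Bx+a(4+\gamma^2)\langle w,x\rangle^2\le e^{-\gamma^2/4}\,x^\top Bx+7\langle w,x\rangle^2.\qquad\square$$

Thus softening the entrance creates negative curvature, and stiffening the distant exit removes it.

### D.3. The Hard Functions

Take $S$ independent blocks, indexed by $h$, and write $x=(x_1,\dots,x_S)$. Put $s_h=\langle u_h,x_h\rangle$ and $o_h=\langle w_h,x_h\rangle$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

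We define two functions $\Psi$. Both use gates $g_h$, with $g_0=1$, and constants $\theta,\varrho$ chosen in the proof of Lemma 7.

**Gradient chain.** Let $\Phi\ge0$ be smooth and nondecreasing, with $\Phi'$ compactly supported and $\Phi'>8/\gamma$ on $[-34/\gamma,34/\gamma]$. Set $\theta=1/(4\varrho)$ and

$$g_h=\chi(o_h-1)\big(1-\chi(\|x_h\|/\varrho-1)\big),\qquad\Psi=-\sum_{h=1}^Sg_{h-1}\Phi(s_h).$$

**Curvature chain.** Let $\pi$ be smooth and compactly supported, with $\pi(s)=-as^2/2$ on $[-2,2]$. Choose a smooth, even, convex $\varphi$ that vanishes on $[-1,1]$, satisfies $\pi''-\varphi''\le-a$ everywhere, and has $\varphi''=a$ outside a bounded interval. Set

$$\bar o_h=\frac{|o_h|}{\theta\sqrt{\varrho^2+\|x_h\|^2}},\qquad g_h=\chi(\bar o_h-1),\qquad\psi_h=\tfrac72\,o_h^2\,\chi(\bar o_h-2),$$

$$\Psi=\sum_{h=1}^S\big[g_{h-1}\pi(s_h)-\varphi(s_h)+\psi_h\big].$$

In both chains, $g_h$ and $\psi_h$ (where present) vanish near every point with $|o_h|\le\theta\|x_h\|$.

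**The clients.** Given $\hat\varepsilon\ge1$, let $R=C(\sqrt S+\hat\varepsilon)$. Put $\Gamma(x)=1-\chi(c_1\log(\|x\|/R))$ for a small constant $c_1$. Thus $\Gamma=1$ for $\|x\|\le R$, and $\Gamma=0$ for $\|x\|\ge R':=Re^{1/c_1}$.

For $2\le\nu\le n$, form $\nu$ groups of $\lfloor n/\nu\rfloor$ clients. For a client $i$ in group $l$, put $V_{h,i}=\frac{n}{\sqrt\nu\lfloor n/\nu\rfloor}W_{h,l}$. For the remaining clients, put $V_{h,i}=0$. Define

$$F_i(x)=\frac{k^2}2\sum_{h=1}^Sx_h^\top\big(2\cosh(1/k)I-V_{h,i}\big)x_h+\Gamma(x)\Psi(x).$$

The average is $F=\frac12\sum_hx_h^\top B_hx_h+\Gamma\Psi$, and each $F_i-F$ is quadratic.

**Lemma 7.** *If all blocks are good, the following hold.*

*(a) $\|\nabla^2F_i\|\le Ck^2\sqrt\nu$, each $\nabla^2F_i$ is $C$-Lipschitz, and $F(0)-\inf F\le CS$.*

*(b) If $\|x\|\ge R$, then $\|\nabla F(x)\|>\hat\varepsilon$.*

*(c) Suppose $\|x\|<R$ and $|o_S|\le\theta\|x_S\|$. Then $\|\nabla F(x)\|>1$ in the gradient chain, and $\lambda_{\min}(\nabla^2F(x))\le-\gamma^2/20$ in the curvature chain.*

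*Proof.* **(a) and (b).** Let $M=0$ in the gradient chain. In the curvature chain, let $M$ be block diagonal with blocks $-a\,u_hu_h^\top+7w_hw_h^\top$. We first show that

$$\big|\Psi-\tfrac12x^\top Mx\big|+\big|\langle\nabla\Psi,x\rangle-x^\top Mx\big|\le\tfrac{c_0}4\|x\|^2+CS.\tag{12}$$

The gated terms $g_{h-1}\Phi(s_h)$ and $g_{h-1}\pi(s_h)$ have bounded values and bounded derivatives along $x$. The function $\varphi(s)-as^2/2$ has bounded derivative, so it contributes $O(|s_h|)\le\theta^2\|x_h\|^2+O(\theta^{-2})$. The difference $\psi_h-\frac72o_h^2$ is supported on $\bar o_h\le3$, and contributes $O(\theta^2(\varrho^2+\|x_h\|^2))$. Fixing $\theta$ small in the curvature chain gives (12).

Each summand of $\Psi$ involves at most two consecutive blocks and has bounded second and third derivatives. For the curvature chain, this uses $\|\nabla^j\bar o_h\|\le C\theta^{-1}(\varrho^2+\|x_h\|^2)^{-j/2}$ on $1\le\bar o_h\le3$, for $j\le3$. So $\nabla^2\Psi$ and $\nabla^3\Psi$ are bounded independently of $S$.

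For $\|x\|\ge R$, we have $|\Psi|\le C\|x\|^2$, $\|\nabla\Psi\|\le C\|x\|$ and $\|\nabla^j\Gamma\|\le C\|x\|^{-j}$. The derivative bounds in (a) follow from these and from $\|V_{h,i}\|\le6\sqrt\nu$.

By (11), $\mathrm{diag}(B_h)+\Gamma M\succeq c_0I$. Together with (12), this gives $F\ge-CS$, $F(0)\le CS$ and

$$\langle\nabla F(x),x\rangle\ge\tfrac34c_0\|x\|^2-CS-Cc_1(\|x\|^2+S).$$

Choosing $c_1$ small and the constant in $R$ large proves (b).

**(c), gradient chain.** Here $\Gamma=1$ near $x$. Suppose $\|\nabla F(x)\|\le1$. Each block of $\nabla\Psi$ is bounded by a constant independent of $\varrho\ge1$. Since $B_h\succeq I/2$, a large $\varrho$ ensures that every $\|x_h\|<\varrho$. In particular, $o_S\le1/4$.

Let $h$ be the first index with $o_h<2$, so that $g_{h-1}=1$. Then

$$B_hx_h=\Phi'(s_h)\,u_h+y\,w_h+e,\qquad y\ge0,\quad\|e\|\le1.$$

Multiply by $w_h^\top B_h^{-1}$ and use Lemma 6. This gives $2>o_h\ge\gamma\Phi'(s_h)/2+y/2-2$. Thus $\Phi'(s_h)\le8/\gamma$ and $y\le8$. Multiplying instead by $u_h^\top B_h^{-1}$ now gives $|s_h|\le34/\gamma$. This contradicts the choice of $\Phi$.

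**(c), curvature chain.** We have $\bar o_S<1$. Let $h$ be the first index with $\bar o_h<2$. Then $g_{h-1}=1$, and $\psi_h$ vanishes near $x$. The $h$-th diagonal block of $\nabla^2F$ is

$$B_h+(\pi''-\varphi'')(s_h)\,u_hu_h^\top+\pi(s_{h+1})\nabla^2g_h\ \preceq\ B_h-a\,u_hu_h^\top+\frac{C}{\theta^2\varrho^2}I,$$

where the last term on the left is absent if $h=S$. Take $\varrho$ large and apply (11). □

### D.4. Progress Along the Chain

**Lemma 8.** *There is a universal $k_0$ such that the following holds for both chains and all $k\ge k_0$. Let an algorithm make fewer than $\nu kS$ contacts, with at most $K$ calls each. If $m\ge(nkSK\hat\varepsilon)^C$, then with probability at least $0.9$, all blocks are good and the output satisfies $|o_S|\le\theta\|x_S\|$.*

*Proof.* We may make the contacts sequential. Treat the output as a query in one more contact, and pad the run to $\nu kS$ contacts. Divide it into $S$ phases of $\nu k$ contacts each.

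We run the algorithm against a simulator that accesses the matrices only through products:

1. At the start of phase $h$, the simulator is handed $b_h$. It computes $u_h$ with at most $\nu k$ visits to block $h$.
2. During phase $h$, it answers calls using a truncated $\Psi$, in which the summands of index above $h$ and the term $\psi_h$ are deleted. This needs only $u_1,\dots,u_h$ and $w_1,\dots,w_{h-1}$.
3. For each call $(x,v)$, it submits every block of $x$ and $v$ to the corresponding matrix of the client's group. For a client with no group, it submits them to group 1 and ignores the answers.
4. At the end of phase $h$, it computes $w_h$ by further visits to block $h$.

For each block, this is a procedure of the kind in Lemma 5, with $Q$ polynomial in the parameters. The other blocks act as independent randomness. Take $\eta=c/(DSR'^2)$. By Lemma 5, Proposition 2(a) and a union bound, with probability at least $0.9$ all blocks are good and the conclusions of Lemma 5 hold for all of them.

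Consider a query $x$ in phase $h$. It is among the first $2\nu k$ visits to block $h$ after the handover. For $20k\le j<21k$, we have $e^{6k}(2/3)^j\le e^{-2k}$. Lemma 5(c) therefore gives

$$|o_h|\le C\sqrt{k(e^{-2k}+\eta)}\,\|x_h\|\le\theta\|x_h\|$$

when $k_0$ is large.

For $h'>h$, Lemma 5(b) gives $|s_{h'}|,|o_{h'}|\le C\sqrt{k\eta}\,\|x_{h'}\|$. Hence $|o_{h'}|\le\theta\|x_{h'}\|$, and $|s_{h'}|<1$ whenever $\|x\|\le R'$.

So either $\Gamma$ or all the deleted terms vanish near $x$. The simulated answer is then the true answer. By induction the simulated and true runs coincide, and the bound on $o_S$ applies to the output. □

### D.5. Proof of Theorem 2

**Scaling.** Set $f_i(x)=\mu r^2F_i(x/r)$ and $\hat\varepsilon=\max\{1,\varepsilon/(\mu r)\}$. Suppose that, for a large constant $C$,

$$C\mu k^2\sqrt\nu\le\zeta,\qquad C\mu\le\rho r,\qquad C\mu r^2S\le\Delta.\tag{13}$$

If all blocks are good, Lemma 7(a) gives $\|\nabla^2f_i\|\le\zeta/2\le L$, and Assumptions 1–4 hold.

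We use the gradient chain with $\mu r=\varepsilon$, or the curvature chain with $\mu\ge C\delta$. In both cases, Lemma 7(b) and (c) show that the output described in Lemma 8 is not an SOSP.

By averaging, every algorithm with fewer than $\nu kS$ contacts fails with probability at least $0.9$ on some valid instance. When $\nu=2$, a round can be simulated by two contacts with $nK$ calls each. We conclude that

$$\text{at least }\nu kS\text{ contacts are needed, and for }\nu=2\text{ at least }kS\text{ rounds.}\tag{14}$$

**The terms containing $N$.** Let $\kappa\ge C_0$. If $\delta_*=\delta$, use the curvature chain with $\mu=C\delta$ and $r=C\mu/\rho$. If $\delta_*=\sqrt{\rho\varepsilon}$, use the gradient chain with $\mu=c\,\delta_*$ and $r=\varepsilon/\mu$.

In both cases $\mu=\Theta(\delta_*)$ and $r=\Theta(\delta_*/\rho)$. For any $2\le\nu\le\min\{n,c\kappa^2\}$, condition (13) allows

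$$k=\Theta(\sqrt\kappa\,\nu^{-1/4})\ge k_0,\qquad S=\Theta(N)\ge1.$$

Taking $\nu=2$ in (14) gives $\Omega(\sqrt\kappa N)$ rounds. Taking the largest allowed $\nu$ gives $\Omega(\min\{\kappa^2,n^{3/4}\sqrt\kappa\}\,N)$ contacts.

**The terms containing $\zeta\Delta/\varepsilon^2$.** Let $\nu\in\{2,n\}$ satisfy $\kappa\le\sqrt\nu$. Use the gradient chain with $k=k_0$, $\mu=c\zeta/\sqrt\nu$ and $r=\varepsilon/\mu$.

Since $\mu\le c\sqrt{\rho\varepsilon}$, condition (13) holds with $S=\lfloor c'\zeta\Delta/(\sqrt\nu\,\varepsilon^2)\rfloor$ for a small constant $c'$. By (14), the algorithm needs:

- at least $n\lfloor c'\zeta\Delta/(\sqrt n\,\varepsilon^2)\rfloor$ contacts when $\kappa\le\sqrt n$;
- at least $\lfloor c'\zeta\Delta/(\sqrt2\,\varepsilon^2)\rfloor$ rounds when $\kappa\le1/100$.

**The additive terms.** In dimension one, let $f_i(x)=\frac L2x^2-2n\varepsilon z\,\mathbb 1[i=i_*]\,x$, where $i_*\in\{1,\dots,n\}$ and $z\in\{\pm1\}$ are uniform. The gap is $2\varepsilon^2/L\le\Delta$, and the two signs have disjoint sets of $\varepsilon$-stationary points.

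With at most $n/10$ contacts, the algorithm meets $i_*$ with probability at most $1/10$. Its success probability is then at most $1/10+1/2<2/3$. So $\Omega(n)$ contacts and at least one round are needed. These bounds absorb the floors above.

Combining the three parts gives every line of (2). □
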